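# Flow Matching from Any Log-Concave Prior: A Polynomial Guarantee for Noisy Euler Sampling of Arbitrary Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge flow matching generates feasible samples by learning a velocity field from a uniform prior on a ball. Its Wasserstein bound is exponential in the Lipschitz constant of the network. Since the exact velocity can be discontinuous, that bound need not vanish with the training error. We prove a guarantee that assumes no regularity of the data or the network. Take any centered log-concave prior, any compactly supported data distribution, and any measurable velocity with sufficiently small inverse-polynomial $L^2$ error. An Euler sampler with small Gaussian perturbations then approximates the slightly blurred data in total variation, in polynomially many steps. The polynomials depend on the dimension, the accuracy and one scale parameter, and their degree is large. For gauge flow matching, this gives strict feasibility and a Wasserstein bound with no exponential factor. The proof shows that the probability flux is monotone in an order defined by a gauge function, and that its discontinuities rarely interact. We also prove that the exact flow from a uniform prior on any convex body is well posed for all compactly supported data. For the ball and log-concave data, we obtain dimension-free local Lipschitz bounds.

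## 1 Introduction

Diffusion models have a general guarantee: a score that is accurate in $L^2$ suffices to sample approximately from any bounded distribution in polynomial time (Chen et al., 2023a). Flow matching allows non-Gaussian priors, and constrained generation uses this freedom. Gauge flow matching (GFM; Anonymous) starts from the uniform distribution on a ball and decodes through a Lipschitz map onto the constraint set.

However, the Gaussian theory does not carry over. With a uniform prior, the velocity is no longer an affine function of the score. The interpolating densities can have infinite Fisher information, and the velocity can jump. The bound available for GFM is $\mathrm L_\Phi e^{1/2+L}\epsilon$, where $\mathrm L_\Phi$ and $L$ are the Lipschitz constants of the decoder and the network, and $\epsilon$ is the training error. Even for two data points, no network makes this bound small (Remark 1). The GFM paper also notes that minimal conditions for well-posedness are unknown.

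This work makes the following contributions.

▷ In Sec. 4, we show that flow matching from a convex body has an order-preserving flux, and we give a sampler that uses only the learned velocity.

▷ In Sec. 5, we prove well-posedness for uniform priors on convex bodies and all compactly supported data. Our main result is a polynomial sampling guarantee for the same data and every centered log-concave prior. For GFM with our sampler, it gives $\mathcal W_2\le 6\mathrm L_\Phi n^{3/4}\epsilon^{c'}$ with an absolute constant $c'>0$.

▷ In Sec. 6, we show that the flow from the Euclidean ball is a gradient flow in Minkowski space. For log-concave data it does not expand a natural metric.

## 2 Related Work

**Deterministic samplers:** Benton et al. (2023) bound the Wasserstein error through the Lipschitz constant of the learned field. Xie et al. (2024) add reflection, and GFM composes their bound with the gauge map. Stéphanovitch (2026) and arXiv:2612.24225 obtain stronger stability under structural assumptions on the target.

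**Stochastic samplers:** Chen et al. (2023a) and Benton et al. (2024) treat general data with Gaussian noise. Albergo et al. (2023) allow general endpoints by adding a Gaussian latent variable and learning a score. We borrow the entropy comparison from these works. From Chen et al. (2023b) we borrow the use of occasional noise to turn a small displacement into a small total variation error.

**Well-posedness:** Wan et al. (2024) study the Gaussian prior. Mena et al. (2025) treat bounded convex supports under regularity assumptions on the densities. The theory of BV vector fields (Ambrosio, 2004; Bianchini & Bonicatto, 2020) concerns almost-everywhere uniqueness and does not supply polynomial rates. Our local uniqueness proof follows the directional variation idea of Bressan (1988). Our main estimate is in the spirit of the wave interaction estimates of Glimm (1965).

Table 1: Guarantees in terms of the $L^2$ training error.

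| Result | Prior | Learned field | Sampler | Error dependence |
|---|---|---|---|---|
| Xie et al.; GFM | On a convex set | $L$-Lipschitz | Reflected ODE | Exponential in $L$ |
| Chen et al. (2023a); Benton et al. (2024) | Gaussian | Measurable | Stochastic | Polynomial |
| **Theorem 5.2** | Log-concave | Measurable | Noisy Euler | Polynomial |

## 3 Problem Statement

Let $Z\sim\rho$ be a prior sample and $A\sim\mu$ an independent data sample in $\mathbb R^n$. Put $X_t=(1-t)Z+tA$. The exact velocity and the error of a learned field $v$ are
$$u(x,t)=\mathbb E[A-Z\mid X_t=x],\qquad \epsilon(v)^2=\int_0^1\mathbb E\,|v(X_t,t)-u(X_t,t)|^2\,dt .$$
Thus $\epsilon(v)^2$ is the excess flow matching loss. We extend $v$ by zero where it is not defined.

We use the coordinates $y=x/t$ and $r=(1-t)/t$, in which generation decreases $r$. The interpolant becomes $A+rZ$, with density and velocity
$$\pi_r(y)=r^{-n}\!\int\rho\Big(\frac{y-a}{r}\Big)d\mu(a),\qquad w(y,r)=\frac{r^{-n}}{\pi_r(y)}\int\frac{y-a}{r}\,\rho\Big(\frac{y-a}{r}\Big)d\mu(a).$$
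These formulas fix pointwise versions, and we set $w=0$ where $\pi_r=0$. Since $w=x-tu$, the equation $\dot x=u$ becomes $dy/dr=w$. The learned counterpart $\hat w=x-tv$ satisfies
$$\int_0^\infty\!\!\int|\hat w-w|^2\,\pi_r\,dy\,dr=\epsilon(v)^2. \tag{1}$$

**Open issue:** Does a small $\epsilon(v)$ suffice for efficient and accurate generation when the prior has a hard boundary?

**Remark 1 (The exponential bound).** Let $\rho$ be uniform on $(-1,1)$ and $\mu$ uniform on $\{\pm\frac12\}$. For $t\in[\frac14,\frac12]$, the field $u$ jumps by at least $\frac12$ at $x=1-3t/2$. Within distance $\frac14$ on either side, $u$ is $2$-Lipschitz and the density is at least $\frac14$. So for every $L$-Lipschitz $v$, the loss $\epsilon(v)^2$ is at least a constant times $1/(L+2)$, and $e^L\epsilon(v)$ stays bounded away from zero.

## 4 Flow Matching in the Gauge Order

### 4.1 Monotonicity of the Flux

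The core of the analysis uses the following class of priors. Uniform priors are the case $H=0$.

**Assumption 1.** The density $\rho$ equals $e^{-V}$ on an open convex set $K$ and vanishes elsewhere. The function $V$ is convex, with $\sup V-\inf V\le H$. For some $R\ge1$, we have $B(0,1/R)\subseteq K\subseteq B(0,R)$ and $|A|\le R$ almost surely.

**Definition 4.1 (Gauge order).** Let $\gamma_K$ be the gauge function of $K$. For $p=(y,r)$ and $p'=(y',r')$, write $p\preceq p'$ if $\gamma_K(y'-y)\le r'-r$.

We identify $a\in\mathbb R^n$ with $(a,0)$, put $\mathbf e=(0,1)$, and write $\xi_r$ for the last coordinate of $\xi\in\mathbb R^{n+1}$. Order intervals are denoted $[p,p']$. Fix a ceiling $\bar r$. On the slab $0<r<\bar r$, define
$$k(y,r)=\rho(y/r)\,e^{-H\bar r/r},\qquad M(p)=\int k(p-a)\,d\mu(a),\qquad J(p)=\int(p-a)\,k(p-a)\,d\mu(a).$$
With $N(r)=r^ne^{-H\bar r/r}$, we have $M=N(r)\pi_r(y)$ and $J=rM\cdot(w,1)$. Up to a change of time, generation follows $-J$.

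**Proposition 4.1 (Monotone flux).** *Under Assumption 1, let $q\preceq p$ lie in the slab.*

*(a) $M(q)\le M(p)$ and $0\preceq J(q)\preceq J(p)$.*

*(b) $J(p)\succeq s\,M(p-s\mathbf e)\,\mathbf e$ for $0<s<p_r$.*

*(c) If $M(p)>0$, then $|w(p)-w(q)|\le 2R\,\big(1-J_r(q)/J_r(p)\big)$.*

### 4.2 Training and Inference Phases

Training is unchanged. Inference uses Euler steps with two small noise levels. Below, $c_1$ is a large absolute integer, and each $G$ is a fresh standard Gaussian vector.

> **Algorithm 1: Noisy Euler generation**
>
> **Input:** a velocity $v$, a final level $\delta\in(0,1)$ and an integer $\Lambda$.
>
> 1. Set $h=\Lambda^{-c_1}$, $\tau=h^{10}$, $r=\delta+\Lambda^5$, and $y=rZ$ with $Z\sim\rho$.
> 2. Run $\Lambda^5/h$ blocks. In each block:
>    - Repeat $h/\tau$ times: draw $U$ uniformly from $[r-\tau,r]$, then set $y\leftarrow y-\tau\hat w(y,U)+h^{17/2}G$ and $r\leftarrow r-\tau$.
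>    - Apply one *kick*: $y\leftarrow y+h^{6/5}G$.
>
> **Output:** $\hat Y=y$.

**Remark 2 (The role of noise).** The loss alone does not control the learned ODE. Let the prior and data lie in the unit ball. A field can move all points to a finite $s$-net during $[0,s]$, at loss $O(s)$. It can then carry them to the origin along finitely many curves, which form a null set and cost nothing.

## 5 Performance Analysis

A solution of $\dot x=u(x,t)$ will mean a Lipschitz curve that satisfies the equation for almost every $t$, and that stays where the density of $X_t$ is positive for $t<1$.

**Theorem 5.1 (Well-posedness).** *Under Assumption 1, a unique local solution passes through every point of positive density with $0\le t<1$. For $\rho$-almost every $z$, the solution $x_z$ starting from $z$ exists on $[0,1]$. For every $t\in[0,1]$, the random point $x_Z(t)$ has the law of $X_t$. If $\mu$ is supported in $\overline K$, solutions stay in $K$ for $t<1$.*

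So the exact GFM flow needs no condition on the data in the constraint set, and it never uses reflection. The next theorem is our main result. It does not require Assumption 1.

**Theorem 5.2 (An accurate velocity suffices).** *There is an absolute constant $c$ with the following property. Let $R\ge1$ and $\delta\in(0,1)$. Let $\rho$ be any log-concave density on $\mathbb R^n$ with mean zero and covariance eigenvalues in $[R^{-2},R^2]$. Let $\mu$ be any distribution supported in $\overline B(0,R)$. Let $v$ be any Borel field with*
$$\epsilon(v)\le\Big(\frac{\delta}{2nR}\Big)^{c}.$$
*Then Algorithm 1, with $\Lambda$ depending only on $nR/\delta$, evaluates $v$ at most $(2nR/\delta)^c$ times and satisfies*
$$\mathrm{TV}\big(\mathrm{Law}(\hat Y),\ \mathrm{Law}(A+\delta Z)\big)\le\delta .$$

A heuristic calculation shows the difficulty. Smoothing the boundary of the prior over a width $s$ changes the velocity by order $s$ in mean square, and gives Fisher information of order $1/s$. With noise intensity $\nu$, the usual entropy bound is then of order $s/\nu+\nu/s$, which cannot tend to zero.

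The missing gain comes from convexity. Each data point creates a moving front across which $J$ jumps, and the jump is tangent to that front. It therefore does not change the rate at which parallel fronts are crossed. We show that trajectories rarely meet two nonparallel fronts in quick succession (Lemma C.1).

**Corollary 5.3 (Wasserstein bound for GFM).** *Let $\Phi$ be an $\mathrm L_\Phi$-Lipschitz map from the closed Euclidean unit ball $\mathcal B$ to a set $\mathcal C$, and let $p_{\rm data}=\Phi_\#\mu$. Use the uniform prior on $\mathcal B$, and suppose $\epsilon(v)\le\epsilon$ with $\epsilon>0$. Run Algorithm 1 with parameters depending only on $n$ and $\epsilon$, project onto $\mathcal B$, and apply $\Phi$. The output always lies in $\mathcal C$, and its law $\hat p$ satisfies*
$$\mathcal W_2(\hat p,p_{\rm data})\le 6\,\mathrm L_\Phi\,n^{3/4}\,\epsilon^{1/(2c)} .$$

With the gauge map, this covers every distribution on every convex body. It also covers the star-convex and geodesic-convex decoders of GFM whenever they are Lipschitz.

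## 6 The Euclidean Ball and Log-Concave Data

For the ball, the gauge order is the causal order of Minkowski space, and $J$ is a Minkowski gradient. For $|w|<1$, define
$$\|\xi\|_w^2=|\xi|^2+\frac{(w\cdot\xi)^2}{1-|w|^2}.$$
Let $\phi_{r\to s}$ denote the exact flow from level $r$ to level $s$.

**Theorem 6.1 (Contraction).** *Let the prior be uniform on the open unit ball.*

*(a) Suppose $\mu$ has a smooth, positive, log-concave density on $\mathbb R^n$. For $0<s<r$ and $y'=\phi_{r\to s}(y)$,*
$$\|D\phi_{r\to s}(y)\,\xi\|_{w(y',s)}\le\|\xi\|_{w(y,r)} .$$

*(b) Suppose $\mu$ has a log-concave density supported within distance $D$ of its mean. If $|z|,|z'|\le\lambda<1$ and both solutions exist on $[0,1]$, then*
$$|x_z(1)-x_{z'}(1)|\le D\,(1-\lambda)^{-3/2}\,|z-z'| .$$

This is a counterpart, for the ball, of the heat flow argument of Kim & Milman (2012). At a fixed radius, the potential in the proof is the mean shift potential of Fukunaga & Hostetler (1975). Treating the noise level as an extra coordinate also appears in Poisson flows (Xu et al., 2022).

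## 7 Conclusion and Limitations

For log-concave priors and bounded data, the flow matching loss alone controls generation at polynomial cost. Three limitations remain. (i) The constant $c$ is large, so the schedule in Algorithm 1 is not a practical recommendation. (ii) Theorem 5.2 concerns a noisy sampler, and we do not know whether a single noise level suffices. (iii) We assume that a small loss has been reached and do not bound the cost of training.

## A Proof of Monotonicity in Prop. 4.1

The ball inclusions in Assumption 1 give, for $\xi\succeq0$ and $\zeta\in\mathbb R^n$,
$$|\xi|\le2R\,\xi_r,\qquad \xi\preceq2R^2\xi_r\,\mathbf e,\qquad \pm\zeta\preceq R|\zeta|\,\mathbf e. \tag{2}$$
Convexity of $V$ and its continuity in $K$ give
$$\rho\big((1-s)z+sz'\big)\ge e^{-Hs}\rho(z)\qquad(z\in\mathbb R^n,\ z'\in\overline K,\ 0\le s<1). \tag{3}$$

**Lemma A.1 (Convex fronts).** *There are a finite measure $m$ on pairs $\alpha=(a,\ell)$ and concave, order-preserving functions $d_\alpha:\mathbb R^{n+1}\to\mathbb R$, with $d_\alpha(p+s\mathbf e)=d_\alpha(p)+s$, such that on the slab*
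$$M(p)=m\{\alpha:d_\alpha(p)>0\},\qquad J(p)=\int_{\{d_\alpha(p)>0\}}(p-a)\,dm(\alpha).$$
*Moreover, $d_\alpha(p)>0$ implies $p-a\succeq0$.*

We call $\alpha$ *active* at $p$ if $d_\alpha(p)>0$.

*Proof.* Let $(y,r)\preceq(y',r')$ lie in the slab, with $r<r'$. Then $y'/r'=(1-s)y/r+sz'$, where $s=1-r/r'$ and $z'\in\overline K$. Also $H\bar r(1/r-1/r')\ge Hs$. By (3), $k$ is order-preserving.

Within the slab,
$$\{k>e^{-\beta}\}=\{y/r\in K,\ \ rV(y/r)+H\bar r<\beta r\}.$$
This set is open, and it is convex because the perspective of a convex function is convex.

For $\ell>0$, let $S_\alpha$ be the set of $p$ in the slab with $k(p-a)>\ell$. Let $m$ be $\mu\otimes d\ell$, restricted to pairs with $S_\alpha\ne\emptyset$. It is finite because $k$ is bounded. The set $S_\alpha^\uparrow=S_\alpha+\{\xi\succeq0\}$ is open, convex and upward closed. It meets the slab exactly in $S_\alpha$, and it lies in $\{p\succeq a\}$. So
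$$d_\alpha(p)=\sup\{s:p-s\mathbf e\in S_\alpha^\uparrow\}$$
has the stated properties. The two formulas follow by integrating over $\ell$. ∎

For $q\preceq p$, the lemma gives $M(q)\le M(p)$, $J(q)\succeq0$, and
$$J(p)-J(q)=M(q)(p-q)+\int_{\{d_\alpha(q)\le0<d_\alpha(p)\}}(p-a)\,dm(\alpha). \tag{4}$$
This proves (a), and taking $q=p-s\mathbf e$ proves (b). By (a), $w(p)$ is a convex combination of $w(q)$ and a point of $\overline K$, with weight $J_r(q)/J_r(p)$ on $w(q)$. This proves (c). ∎

## B Proof of Well-Posedness in Theorem 5.1

**Local solutions.** The set $\Omega=\{(y,r):\pi_r(y)>0\}$ is open by Fatou's lemma and upward closed by Prop. 4.1(a). Fix $p_0=(y_0,r_0)\in\Omega$ and take $\bar r>r_0$. By Prop. 4.1(a) and (b), there is a neighborhood of $p_0$ on which $M$ is bounded below by a positive number and $(w,1)\succeq g\mathbf e$, for some $g\in(0,1)$.

Let $I$ be $[r_0,r_0+s]$ or $[r_0-s,r_0]$. Let $\mathcal X$ consist of the Lipschitz curves $y:I\to\mathbb R^n$ with $y(r_0)=y_0$ and $(y',1)\succeq g\mathbf e$ almost everywhere. This space is complete in the supremum norm. For small $s$, it contains every solution on $I$ through $p_0$, and it is preserved by the Picard map
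$$y\longmapsto y_0+\int_{r_0}^{\,\cdot}w(y(r),r)\,dr .$$

Let $y,\tilde y\in\mathcal X$ be at distance $\Delta$. Since $w$ averages $(y-a)/r$ over active pairs,
$$|w(y(r),r)-w(\tilde y(r),r)|\le C\Delta+C\,m(\mathcal S_r).$$
Here $\mathcal S_r$ is the set of pairs active at exactly one of the two points, and $C$ does not depend on small $s$.

Along either curve, $d_\alpha$ increases with $r$ at a rate between $g$ and $2R^2$. Hence, for $r\neq r_0$,
$$\mathcal S_r\subseteq E_s:=\{\alpha:0<|d_\alpha(p_0)|\le2R^2s\}.$$
Also, $\alpha\in\mathcal S_r$ forces $|d_\alpha(y(r),r)|\le R\Delta$. For each $\alpha$, this holds on a set of levels of length at most $2R\Delta/g$.

The Picard map therefore has Lipschitz constant at most $Cs+2CR\,m(E_s)/g$. The sets $E_s$ decrease to the empty set as $s\downarrow0$, so the map is a contraction for small $s$. This settles $0<t<1$. Near $(z,0)$ with $z\in K$, the field $u$ is Lipschitz, because $\rho$ is positive and locally Lipschitz in $K$. The classical theorem applies there.

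**Global solutions.** We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a weakly continuous curve of probability measures solving the continuity equation with a bounded Borel field is the family of marginals of a random integral curve. Here $|u|\le2R$ where the density is positive, and we may set $u=0$ elsewhere.

Almost surely, this random curve starts in $K$ and lies in $\Omega$ at almost every level. Thus $dy/dr\in\overline K$ almost everywhere. Since $\Omega$ is upward closed, the curve lies in $\Omega$ at every level. By local uniqueness, its position at any one time $t<1$ determines it. This proves the claims about $x_Z$, and also
$$(\phi_{r\to s})_\#\pi_r=\pi_s .$$
The flow maps and their domains are Borel by the Lusin–Souslin theorem, since evaluation is injective on the Borel set of solutions.

Finally, $(1-t)K+t\overline K\subseteq K$ for $t<1$, which gives the last assertion. ∎

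## C Proof of the Sampling Guarantee in Theorem 5.2

In Secs. C.1–C.4 we impose Assumption 1. Let $\Lambda\ge\max\{10,n,H,R,1/\delta\}$ be an integer. Let $\epsilon^2$ denote the part of (1) over $\delta\le r\le\delta+\Lambda^5$. We prove
$$\epsilon\le h^5\quad\Longrightarrow\quad\mathrm{TV}(\mathrm{Law}(\hat Y),\pi_\delta)\le1/\Lambda. \tag{5}$$
Sec. C.5 removes Assumption 1.

### C.1 Preliminaries

Write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$ that does not depend on $c_1$. We choose $c_1$ last. In particular, $h$ may be assumed smaller than any fixed negative power of $\Lambda$.

Put $r_j=\delta+\Lambda^5-jh$ and $\bar r=2\Lambda^5$. Sums over $j$ run over the $\Lambda^5/h$ blocks. All levels used below lie in $[\delta/2,\bar r)$, where
$$\int M(y,r)\,dy=N(r),\qquad 0\le(\log N)'=\frac nr+\frac{H\bar r}{r^2}\le\Lambda^9. \tag{6}$$

Let $\xi\in\mathbb R^n$ and $s=R|\xi|$. By (3), both $\rho(z)$ and $\rho(z+\xi)$ are at most $e^{Hs}\rho((z+\xi)/(1+s))$. Their maximum therefore has integral at most $e^{(n+H)s}$. Since $\min\{1,e^x-1\}\le2x$, we obtain
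$$\mathrm{TV}(\rho,\rho(\cdot+\xi))\le4\Lambda^2|\xi|,\qquad \mathrm{TV}(\pi_r,\pi_r(\cdot+\xi))\le4\Lambda^2|\xi|/r. \tag{7}$$
In particular, the initial law of Algorithm 1 is within $4\Lambda^{-2}$ of $\pi_{r_0}$.

Let $\theta=\Lambda^{-30}$. Call $p$ **good** if
$$0<\theta\,M(p+\theta\mathbf e)\le M(p-\theta\mathbf e).$$
Let $\mathcal G_j=\{y:(y,r_j)\text{ is good}\}$ and $\Gamma=2/\theta^2$. For good $p$ and $q\in[p-\theta\mathbf e/2,\,p+\theta\mathbf e/2]$, Prop. 4.1 and (2) give
$$\theta\le\frac{M(q)}{M(p)}\le\frac1\theta,\qquad \frac{\mathbf e}{\Gamma}\preceq\frac{J(q)}{M(p)}\preceq\Gamma\mathbf e. \tag{8}$$

### C.2 The Interaction Estimate

Put $\eta=h^3$. A *perturbed trajectory* in block $j$ is a Lipschitz curve on $[r_{j+1},r_j]$ with
$$y'(r)=w(y(r)+\zeta(r),r)\quad\text{almost everywhere},$$
where $\zeta$ is measurable and $|\zeta|\le\eta$.

**Lemma C.1.** *There are measurable functions $D_j$ such that any two perturbed trajectories starting from the same $y\in\mathcal G_j$ at level $r_j$ end within distance $D_j(y)$, and*
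$$\sum_j\int_{\mathcal G_j}D_j\,\pi_{r_j}\,dy\lesssim h^{3/2}\log(1/h).$$

*Proof.* Fix a good point $p=(y,r_j)$. Set
$$b=2\Gamma^2h\le\theta/4,\qquad p^\pm=p\pm b\mathbf e,\qquad \tilde J=J/M(p),\qquad J^\pm=\tilde J(p^\pm).$$

**Step 1: Trapping between two lines.** Let $P=(y(r),r)$ be a perturbed trajectory. Since $w\in\overline K$, (2) gives $P+\zeta\in[p^-,p^+]$. By (8), we can reparametrize it so that
$$\dot P(s)=-\tilde J(P(s)+\zeta),\qquad P(0)=p,$$
on an interval of length at most $\Gamma h$. Monotonicity gives $J^-\preceq-\dot P\preceq J^+$.

For $0\le s\le\Gamma h$, define
$$P^\pm(s)=p\pm R\eta\,\mathbf e-sJ^\mp\in[p^-,p^+].$$
Then $P^-\preceq P+\zeta\preceq P^+$. A second use of monotonicity gives
$$\tilde J(P^-(s))\preceq-\dot P(s)\preceq\tilde J(P^+(s)).$$
At a common parameter, the difference of two perturbed trajectories therefore lies in $[-\Xi,\Xi]$, where
$$\Xi=\int_0^{\Gamma h}\big(\tilde J(P^+)-\tilde J(P^-)\big)\,ds\succeq0.$$
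By (2), their distance is $\lesssim\Xi_r$. When the first reaches level $r_{j+1}$, the second has at most $\Xi_r$ left to descend, and $|y'|\le R$. So the endpoints are also at distance $\lesssim\Xi_r$.

Let $E$ be the set of pairs active at $p^+$ but not at $p^-$. Put $\omega=m(E)/M(p)\lesssim1$. By (4),
$$J^+-J^-=2b\,\frac{M(p^-)}{M(p)}\,\mathbf e+\frac1{M(p)}\int_E(p^+-a')\,dm(\alpha'). \tag{9}$$
Hence $|P^+-P^-|\lesssim h^2+h\omega$. Using $J_r=rM$, we get
$$\Xi_r\lesssim h^3+h^2\omega+\frac1{M(p)}\int_ET_\alpha\,dm(\alpha), \tag{10}$$
where $T_\alpha$ is the length of $\{s:d_\alpha(P^-(s))\le0<d_\alpha(P^+(s))\}$.

**Step 2: Nearly parallel fronts.** By (8), $d_\alpha(P^+(s))$ decreases at rate at least $1/\Gamma$. Thus
$$T_\alpha\le\Gamma\sup_s\big[d_\alpha(P^+(s))-d_\alpha(P^-(s))\big].$$
Fix $\alpha\in E$ and $s$. Let $\lambda$ be a supergradient of $d_\alpha$ at $P^-(s)$. It is an order-preserving linear functional with $\lambda(\mathbf e)=1$. Concavity and (9) give
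$$d_\alpha(P^+)-d_\alpha(P^-)\le\lambda(P^+-P^-)\lesssim h^2+\frac h{M(p)}\int_E\lambda(p^+-a')\,dm(\alpha').$$

Put $\sigma=\sqrt h$. For $\alpha'\in E$, let $q_{a'}$ be the point on the segment from $p^+$ to $a'$ whose level is lower than that of $p^+$ by $\sigma$. Then $q_{a'}\preceq p^+$. If $\alpha$ is still active at $q_{a'}$, then
$$0<d_\alpha(q_{a'})\le d_\alpha(P^-)+\lambda(p^+-P^-)-\frac{\sigma}{r_j+b}\,\lambda(p^+-a').$$
Each of the first two terms on the right is at most $2b$. So $\lambda(p^+-a')\lesssim h/\sigma$ in this case.

In every case, $\lambda(p^+-a')\lesssim1$ by (2). For fixed $\alpha'$, the pairs $\alpha\in E$ that are inactive at $q_{a'}$ have mass at most $M(p^+)-M(q_{a'})$. Insert these bounds into (10), and use Fubini's theorem and (8). We may take
$$D_j(y)=\Lambda^C\Big(h^3+\frac{h^2}\sigma\,\omega+h\,\mathcal I_j(y)\Big),\qquad \mathcal I_j(y)=\frac1{M(p)}\int_E\Big(1-\frac{M(q_{a'})}{M(p^+)}\Big)dm(\alpha'). \tag{11}$$

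By (6),
$$\int_{\mathcal G_j}\omega\,\pi_{r_j}\,dy\le\frac{N(r_j+b)-N(r_j-b)}{N(r_j)}\lesssim h.$$
The first two terms of (11) thus contribute $\lesssim h^2/\sigma$ to the sum over blocks.

**Step 3: The remaining interactions.** Write $r^\pm=r_j\pm b$. Integrate over the second component of $\alpha'$, and substitute $y=a'+r^+z$ with $z\in K$. The function
$$f_{a',z}(r)=M(a'+rz,\,r)$$
is nondecreasing, and it is positive for $a'\in\operatorname{supp}\mu$. We obtain
$$\int_{\mathcal G_j}\mathcal I_j\,\pi_{r_j}\,dy\le\iint W_j(z)\Big(1-\frac{f_{a',z}(r^+-\sigma)}{f_{a',z}(r^+)}\Big)dz\,d\mu(a'), \tag{12}$$
where
$$W_j(z)=\frac{N(r^+)}{N(r_j)}\Big[\rho(z)-e^{-H\bar r(1/r^--1/r^+)}\rho(zr^+/r^-)\Big].$$
Since $r^+/r^-\le1+4\Lambda b$, (3) and (6) give a majorant independent of $j$:
$$0\le W_j(z)\le W(z):=2\Big[\rho(z)-e^{-\Lambda^{10}b}\rho\big((1+4\Lambda b)z\big)\Big],\qquad \int W\lesssim h.$$

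By (3), $\mathbb P(Z\in(1-s)K)\ge(1-s)^ne^{-Hs}$. As $W\le2\rho$, the set $\{\gamma_K>1-h^2\}$ has $W$-mass $\lesssim h^2$. It contributes $\lesssim h$ to the sum of (12) over $j$.

Now suppose $\gamma_K(z)\le1-h^2$. The intervals $(r_j+b-\sigma,\,r_j+b]$ cover each level at most $2\sigma/h$ times. Using $1-x\le\log(1/x)$ and the monotonicity of $f=f_{a',z}$,
$$\sum_j\Big(1-\frac{f(r_j+b-\sigma)}{f(r_j+b)}\Big)\le\frac{2\sigma}h\log\frac{\sup f}{f(\delta/2)}.$$
Put $s_0=\delta h^2/(2R)$. Since $B(z,h^2/R)\subseteq K$,
$$f(\delta/2)\ge e^{-2H\bar r/\delta}\,\big(\inf_K\rho\big)\,\mu(B(a',s_0)),\qquad \sup f\le e^H\inf_K\rho.$$

Partition $\overline B(0,R)$ into at most $(CR/s_0)^n$ sets of diameter less than $s_0$. Each set contributes at most $1$ to $\int d\mu(a')/\mu(B(a',s_0))$. Jensen's inequality therefore gives
$$\int\log\frac1{\mu(B(a',s_0))}\,d\mu(a')\le n\log(CR/s_0)\lesssim\log(1/h).$$
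So the sum of (12) over $j$ is $\lesssim\sigma\log(1/h)$.

Altogether, the sum in the lemma is $\lesssim h^2/\sigma+h\sigma\log(1/h)$. Since $\sigma=\sqrt h$, this proves the lemma. ∎

### C.3 A Reference Chain with Exact Marginals

Put $\kappa=h^{6/5}$. Let $\mathsf P_j$ be the kernel that applies $\phi_{r_j\to r_{j+1}}$ and then makes one Metropolis step for $\pi_{r_{j+1}}$, with proposed increment $\kappa G$. Where a flow map is undefined, we use the identity.

Start this chain from $\pi_{r_0}$. By Theorem 5.1, its $j$-th state $Y_j$ has law $\pi_{r_j}$. By (7), each proposal is rejected with probability $\lesssim\kappa$.

**Lemma C.2.** *The probability that some $Y_j\notin\mathcal G_j$ is at most $\Lambda^{-2}+\Lambda^Ch^{1/5}$.*

*Proof.* The total length of the proposed increments has expectation $\lesssim\kappa/h=h^{1/5}$. It is therefore at most $\theta/R$, except with probability $\lesssim h^{1/5}$. Assume this bound holds.

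Call the levels $\delta+i\Lambda^{-12}$, for $0\le i<\Lambda^{17}$, checkpoints. For $p=(Y_j,r_j)$, let $q$ be the state of the chain at the nearest checkpoint at or below $r_j$. The exact flow decreases in the gauge order, so (2) gives
$$q-2\theta\mathbf e\preceq p-\theta\mathbf e,\qquad p+\theta\mathbf e\preceq q+\Lambda^{-9}\mathbf e.$$
Thus $p$ is good whenever
$$M(q+\Lambda^{-9}\mathbf e)\le\frac{M(q)}{2\theta}\quad\text{and}\quad M(q-2\theta\mathbf e)\ge\frac{M(q)}2 .$$

The unconditional law of $q$ is exact, so (6) gives
$$\mathbb E\frac{M(q+\Lambda^{-9}\mathbf e)}{M(q)}\le3,\qquad \mathbb E\Big[1-\frac{M(q-2\theta\mathbf e)}{M(q)}\Big]\le2\Lambda^9\theta.$$
By Markov's inequality, some checkpoint fails with probability at most $\Lambda^{17}(6+4\Lambda^9)\theta\le\Lambda^{-2}$. ∎

### C.4 Comparison with the Sampler

Let $\hat{\mathsf P}_j$ be one block of Algorithm 1. Couple the sampler maximally with the reference chain in each block, as long as they agree. This gives
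$$\mathrm{TV}(\mathrm{Law}(\hat Y),\pi_\delta)\le5\Lambda^{-2}+\Lambda^Ch^{1/5}+\sum_j\int_{\mathcal G_j}\mathrm{TV}\big(\mathsf P_j(y),\hat{\mathsf P}_j(y)\big)\,\pi_{r_j}\,dy. \tag{13}$$

Define an intermediate kernel $\tilde{\mathsf P}_j$ by replacing each Euler update with the exact flow, while keeping the fine noise and the kick. Write $\nu=h^7$, $s_i=r_j-i\tau$ and $\phi_i=\phi_{s_i\to s_{i+1}}$. Before the kick, its states are
$$\tilde Y_0=y,\qquad\tilde Y_{i+1}=\phi_i(\tilde Y_i)+\sqrt{\nu\tau}\,G_i .$$
Let $\zeta_i=\sum_{l<i}(\tilde Y_{l+1}-\phi_l(\tilde Y_l))$. Let $\iota$ be the first index with $|\zeta_i|>\eta$. By Doob's inequality, this stopping occurs within the block with probability at most $n\nu h/\eta^2=nh^2$.

Suppose $y\in\mathcal G_j$. Before stopping, the path stays in the compact set $[p^-,p^+]\subset\Omega$, so the exact steps exist. If there is no stopping, subtracting the accumulated noise gives a perturbed trajectory.

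**From $\mathsf P_j$ to $\tilde{\mathsf P}_j$.** Without stopping, the two positions before the kick differ by at most $D_j(y)+\eta$. Two Gaussians with covariance $\kappa^2I$ and means at distance $d$ have total variation distance at most $d/\kappa$. Including rejections and stopping, Lemma C.1 yields
$$\sum_j\int_{\mathcal G_j}\mathrm{TV}(\mathsf P_j,\tilde{\mathsf P}_j)\,\pi_{r_j}\,dy\lesssim\frac\kappa h+h+\frac{h^{3/2}\log(1/h)+\eta/h}\kappa\lesssim h^{1/5}. \tag{14}$$

**The law of the query points.** We claim that, for every Borel $g\ge0$ and every $r\in[s_{i+1},s_i]$,
$$\int_{\mathcal G_j}\mathbb E_y\big[g(\tilde Y_i)\,1_{i<\iota}\big]\,\pi_{r_j}(y)\,dy\lesssim\int g\,\pi_r . \tag{15}$$

The exact flow pushes $\pi_{s_l}$ to $\pi_{s_{l+1}}$, and $M$ does not increase along it. Integrating over its domain,
$$\int g(\phi_l(y))\,dy\le\int\frac{N(s_l)\,g(\phi_l(y))}{M(\phi_l(y),s_{l+1})}\,\pi_{s_l}(y)\,dy\le\frac{N(s_l)}{N(s_{l+1})}\int g .$$
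Condition on a noise sequence with $i<\iota$. This event does not depend on $y$. Translations preserve Lebesgue measure, so the map $\Psi:y\mapsto\tilde Y_i$ satisfies
$$\int_{\mathcal G_j}g\circ\Psi\le\frac{N(r_j)}{N(s_i)}\int g\le2\int g.$$
By (6) and (8), $\pi_{r_j}(y)\lesssim\pi_r(\Psi(y))$. Applying the last display to $g\pi_r$ proves (15).

**From $\tilde{\mathsf P}_j$ to $\hat{\mathsf P}_j$.** Consider a hybrid chain that uses the learned update for $i<\iota$ and the exact update afterwards. Here $\iota$ is the same function of the path as above. The path laws of the hybrid and the sampler agree on the event of no stopping. By Pinsker's inequality,
$$\mathrm{TV}\big(\tilde{\mathsf P}_j(y),\hat{\mathsf P}_j(y)\big)\le nh^2+\sqrt{\mathrm{KL}_j(y)},$$
where $\mathrm{KL}_j$ is the relative entropy of the intermediate path law with respect to the hybrid one. The chain rule and convexity of relative entropy give
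$$\mathrm{KL}_j(y)\le\sum_i\mathbb E_y\Big[1_{i<\iota}\,\frac{|\phi_i(\tilde Y_i)-\tilde Y_i+\tau\hat w(\tilde Y_i,U_i)|^2}{2\nu\tau}\Big],$$
where $U_i$ is independent and uniform on $[s_{i+1},s_i]$.

Put $q=(\tilde Y_i,s_i)$. The exact step from $q$ and the point $(\tilde Y_i,U_i)$ both lie in $[q-2R^2\tau\mathbf e,\,q]$. By Prop. 4.1(c),
$$|\phi_i(\tilde Y_i)-\tilde Y_i+\tau w(\tilde Y_i,U_i)|\le4R\tau\,\chi(q),\qquad \chi(q)=1-\frac{J_r(q-2R^2\tau\mathbf e)}{J_r(q)}\in[0,1].$$
By (6), $\int\chi^2\pi_{s_i}\le\int\chi\,\pi_{s_i}\lesssim\tau$.

Apply (15) to $\chi^2$ with $r=s_i$, and to $|\hat w-w|^2(\cdot,r)$ with $r=U_i$. Summing over all steps,
$$\sum_j\int_{\mathcal G_j}\mathrm{KL}_j\,\pi_{r_j}\,dy\lesssim\frac{\epsilon^2+\tau}{\nu}.$$
By Cauchy–Schwarz, when $\epsilon\le h^5$,
$$\sum_j\int_{\mathcal G_j}\mathrm{TV}(\tilde{\mathsf P}_j,\hat{\mathsf P}_j)\,\pi_{r_j}\,dy\lesssim h+\sqrt{\frac{\epsilon^2+\tau}{h\nu}}\lesssim h. \tag{16}$$

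Equations (13), (14) and (16) bound the total error by $5\Lambda^{-2}+\Lambda^Ch^{1/5}$. Choose $c_1$ so that the last term is at most $\Lambda^{-2}$. Since $\Lambda\ge10$, this proves (5).

### C.5 General Log-Concave Priors

We use two facts from Lovász & Vempala (2007, Sec. 5). An isotropic log-concave density is at least $e^{-Cn}$ times its supremum on $B(0,1/9)$. An isotropic log-concave vector has norm above $s\sqrt n$ with probability at most $e^{1-s}$.

In addition, $\sqrt{\rho(z)\rho(z')}\le\rho((z+z')/2)$ implies $\int\sqrt{\rho\,\sup\rho}\le2^n$. Therefore
$$\mathbb P\big(\rho(Z)\le e^{-H}\sup\rho\big)\le2^ne^{-H/2}.$$

Let $\Lambda_1=\lceil C_0nR/\delta\rceil$, where $C_0$ is a large absolute constant. Put
$$\Lambda=\Lambda_1^3,\qquad H=\Lambda_1^2,\qquad K=B(0,\Lambda)\cap\operatorname{int}\{\rho>e^{-H}\sup\rho\}.$$
The prior conditioned on $K$ satisfies Assumption 1 with $\Lambda$ in place of $R$. Also $\beta:=\mathbb P(Z\notin K)\le e^{-\Lambda_1}$.

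Let $w_K$ be the velocity for the conditioned prior. With $Y=A+rZ$,
$$w(Y,r)-w_K(Y,r)=\mathbb E\big[(Z-w_K(Y,r))\,1_{Z\notin K}\mid Y\big].$$
Its mean square is at most $\mathbb E[(|Z|+\Lambda)^21_{Z\notin K}]\lesssim\sqrt\beta$, by Cauchy–Schwarz and the tail bound. Conditioning multiplies densities by at most $2$. So, over the levels used by the algorithm, the squared error of $\hat w$ for the conditioned prior is at most
$$4\epsilon(v)^2+\Lambda^Ce^{-\Lambda_1/2}.$$
This is at most $h^{10}$ if $\epsilon(v)\le h^5/4$ and $C_0$ is large.

Now apply (5). Undoing the conditioning changes the initial law and the target law by at most $\beta$ each. The final error is at most $1/\Lambda+2\beta\le\delta$.

The algorithm evaluates $v$ exactly $\Lambda^5h^{-10}$ times. Since $2nR/\delta\ge2$, this number and $4h^{-5}$ are both at most $(2nR/\delta)^c$ for an absolute $c$. This proves Theorem 5.2. ∎

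### C.6 Proof of Corollary 5.3

The uniform prior on $\mathcal B$ has covariance $I/(n+2)$. Take $R=\sqrt{n+2}$ and
$$\delta=2nR\,\epsilon^{1/c}\le4n^{3/2}\epsilon^{1/c}.$$
If $\delta\ge1$, the claim follows from $\mathcal W_2\le2\mathrm L_\Phi$, with any parameters.

Otherwise, apply Theorem 5.2, and let $\Pi$ be the projection onto $\mathcal B$. The laws of $\Pi\hat Y$ and $\Pi(A+\delta Z)$ are within $2\sqrt\delta$ in $\mathcal W_2$. Also $|\Pi(A+\delta Z)-A|\le\delta$. Applying $\Phi$ gives the bound $3\mathrm L_\Phi\sqrt\delta$, which proves the corollary. ∎

## D Proof of Contraction in Theorem 6.1

**Part (a).** Use the Minkowski form $\langle(y,r),(y',r')\rangle=rr'-y\cdot y'$. Dropping a constant factor from $J$, put
$$F(y,r)=\frac12\int(r^2-|y-a|^2)_+\,d\mu(a),\qquad J(p)=\int_{|y-a|<r}(p-a)\,d\mu(a).$$
For $r>0$, the function $F$ is smooth and positive, and $dF(\xi)=\langle J,\xi\rangle$. Also $|w|<1$, so $\langle J,J\rangle>0$ and the flow exists between all positive levels.

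The function $r^2-|y|^2$ is log-concave on the cone $\{|y|<r\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave. Consequently,
$$\langle J,\xi\rangle=0\quad\Longrightarrow\quad\langle\xi,DJ\,\xi\rangle=\operatorname{Hess}F(\xi,\xi)\le0. \tag{17}$$

Let $\dot p=-J(p)$, and let $\xi$ solve the variational equation $\dot\xi=-DJ\,\xi$. Define
$$Q=\frac{\langle\xi,J\rangle^2}{\langle J,J\rangle}-\langle\xi,\xi\rangle.$$
Adding a multiple of $J$ to $\xi$ does not change $Q$, and $J(p)$ itself solves the variational equation. At any given instant we may therefore assume $\langle\xi,J\rangle=0$. Then $\dot Q=2\langle\xi,DJ\,\xi\rangle\le0$ by (17).

The derivative of the flow between two levels is obtained by subtracting from $\xi$ the multiple of $J$ that makes its last coordinate zero. For a vector $(\xi_y,0)$, we have $Q=\|\xi_y\|_w^2$. This proves (a).

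**Part (b).** Let $\bar a$ be the mean of $\mu$, and fix $r>D/(1-\lambda)$. For $|z|\le\lambda$, the ball $B(\bar a+rz,r)$ contains the support of $\mu$. So $w(\bar a+rz,r)=z$, and the same holds at all higher levels. The solution starting from $z$ therefore passes through $\bar a+rz$ at level $r$.

Convolve $\mu$ with Gaussians of variance tending to zero. The resulting measures satisfy (a) and converge to $\mu$ in total variation. Their velocities thus converge to $w$ locally uniformly on $\Omega$. Moreover, $w$ is locally Lipschitz on $\Omega$, because $\mu$ has a bounded density. By Grönwall's inequality, the approximating trajectories from $\bar a+rz$ and $\bar a+rz'$ converge to the exact ones on $[s,r]$, for each $s>0$.

Integrate (a) along the segment joining these two starting points. Use $|\xi|\le\|\xi\|_w\le|\xi|/\sqrt{1-|w|^2}$ and pass to the limit:
$$|\phi_{r\to s}(\bar a+rz)-\phi_{r\to s}(\bar a+rz')|\le\frac{r\,|z-z'|}{\sqrt{1-\lambda^2}} .$$
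Letting $s\downarrow0$ and $r\downarrow D/(1-\lambda)$ proves (b). ∎
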